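# When experts dissent for different reasons: the accuracy–safety paradox under per-criterion majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Yu and Xu (2026) proved that, when a video is labelled by counting the votes of a sampled panel, the most sensitive confirmation rule at a given error level is also the least safe on disputed videos. The surgical benchmarks they study are labelled differently, by a separate majority on each criterion of a checklist. We ask whether the paradox survives this change. It characterizes vote counting: under every other extension of majority voting, and for every non-trivial definition of "disputed", there is a population in which the most sensitive rule is the safest. For checklists we find the exact fraction of the paradox that survives, for every odd panel size, number of criteria and cut-off. With three or more criteria it is zero below an explicit cut-off, which tends to one as the panel grows. We construct a population that reproduces the reported SAGES training counts, and in which perfecting the recognizer lowers disputed false confirmation from 0.207 to 0.085. A weaker paradox does hold for videos on which no criterion lost by more than one vote. For them the surviving fraction has order $\min(m,\log k)^{-1/2}$ with $m$ raters and $k$ criteria.

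**Keywords:** rater disagreement; reference standard; judgement aggregation; risk control; extremal combinatorics; critical view of safety

## 1. Introduction

The critical view of safety has three criteria. In the SAGES challenge, three experts mark each criterion, and a video is sufficient if each criterion has a majority. Xiang, Yu and Xu (2026), henceforth XYX, call an insufficient video *disputed* if one rater passed all three criteria. They observed that a recognizer calibrated to a false-confirmation rate of 0.10 confirms about 0.21 of these videos.

Their explanation is an accuracy–safety paradox. The probability that a video is sufficient, and the probability that it is disputed if insufficient, both increase with the share of experts who would pass it. The best recognizer therefore spends its errors on disputed videos.

As XYX point out, their proof uses a simpler reference, the majority of the raters' overall verdicts. The two references differ when dissenters object to different criteria, which happened for 11 of the 700 training videos. This looks like a small correction. However, it means that a video can be likely to pass because its critics disagree with one another, even if hardly any expert would pass it.

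We ask which reference standards have the paradox, and how much of it remains under the one in use. Our contributions are:

1. **A converse to the paradox** (Section 4.1). Among all extensions of majority voting, only vote counts have it (Theorem 1).
2. **The exact loss for checklists** (Sections 4.2–4.3). We find the best constant in the paradox for all panel and checklist sizes (Theorem 2), and the sharp dependence of the loss on how often the two references differ (Theorem 3).
3. **A group for which the paradox persists** (Section 4.4). For narrowly rejected videos we find the order of the constant for all panels, and its exact value for three raters at cut-offs above one half and above the collapse point of Theorem 2 (Theorem 4).
4. **What the reported counts identify** (Section 5). Under the SAGES reference they are compatible with a reversed paradox (Proposition 1).

## 2. Related work

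**Panel labels and risk control.** The closest results are Theorems 1 and 2 of XYX, which rest on a monotone likelihood ratio. In item response theory, that property holds for sums of binary items (Grayson, 1988) and can fail for graded items (Hemker et al., 1996). Theorem 1 treats all aggregation rules that extend majority, and all groups, at once. Its algebraic input is a classical form of Lüroth's theorem (see Arzhantsev and Petravchuk, 2007).

**Judgement aggregation.** The conflict between majorities on premises and on conclusions is the doctrinal paradox (Kornhauser and Sager, 1986; List and Pettit, 2002). Its probability has been studied by List (2005) and by Liu and Xia (2021). Alabert and Farré (2018) compare the two procedures as classifiers of an underlying truth. To our knowledge, none of this work asks where an optimal predictor of the panel's verdict makes its errors.

**Extremal inequalities.** For three raters, the key inequality behind Theorem 2 follows from Turán's theorem and the triangle bound of Goodman (1959). We prove it for all odd panels. Theorem 4 adapts the conditioning argument for Gaussian maxima of Chernozhukov et al. (2015), and its $\sqrt{\log k}$ parallels Nazarov (2003) and Kane (2014). It also uses a boundary inequality in the tradition of Margulis (1974) and Talagrand (1993), and a theorem of Huang et al. (2016).

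## 3. Problem formulation

**Videos and panels.** Raters choose responses from a finite set $\Sigma$. A *video* is a distribution $P$ on $\Sigma$, describing how the expert pool would respond. A panel consists of $m=2h+1\ge3$ independent draws from $P$. This is the large-pool limit of the sampling model of XYX. Put $r=h+1$ and $b=\binom mh$. A *population* is a distribution over videos.

**References and groups.** A reference is a map $Y:\Sigma^m\to\{0,1\}$, where 1 means sufficient. It is a *vote count* if, for some $T\subset\Sigma$, it equals 1 exactly when at least $r$ responses lie in $T$. It *extends majority* if there are two responses $\top,\bot$ such that, on panels using only these, $Y=1$ exactly when $\top$ has a majority.

A *group* is a non-empty proper subset $\mathcal G$ of $Y^{-1}(0)$. For a video, let $S$, $I=1-S$ and $G$ be the probabilities that its panel is sufficient, insufficient and in $\mathcal G$.

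**Checklists.** With $k\ge2$ criteria, a response is the set $F\subseteq\{1,\dots,k\}$ of criteria that the rater fails. Let $N_c$ count the raters who fail criterion $c$, let $W=\max_cN_c$, and let $V$ count the raters who fail none. The checklist reference is $Y=\mathbf 1\{W\le h\}$. An insufficient panel is *disputed* if $V=h$, *clear* if $V<h$, and *narrow* if $W=r$. Every disputed panel is narrow.

**Risks.** A rule confirms a video with probability $\phi(P)$. Its level, group risk and sensitivity are
$$\alpha=\frac{\mathbb E[\phi I]}{\mathbb E I},\qquad \mathrm{FR}_{\mathcal G}(\phi)=\frac{\mathbb E[\phi G]}{\mathbb E G},\qquad \frac{\mathbb E[\phi S]}{\mathbb E S}.$$
An *ideal recognizer with cut-off* $s\in(0,1)$ is a rule $\phi^\star$ equal to 1 where $S>s$ and to 0 where $S<s$. By the Neyman–Pearson lemma, it is most sensitive at its level.

Let $c_{\mathcal G}(s)$ be the largest $c$ such that
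$$\mathrm{FR}_{\mathcal G}(\phi^\star)\ge c\,\mathrm{FR}_{\mathcal G}(\phi)$$
for every population, every such $\phi^\star$ and every rule $\phi$ of the same level. Taking $\phi$ constant gives $\mathrm{FR}_{\mathcal G}(\phi^\star)\ge c_{\mathcal G}(s)\,\alpha$. Theorem 1 of XYX says that the constant is 1 for the disputed group of a vote count.

**Notation.** Let $M(x)=\mathbb P(\mathrm{Bin}(m,x)\ge r)$, and define $\Delta$ and $\theta$ by
$$\Delta(M(q))=b\,q^h(1-q)^r,\qquad \theta(s)=\frac{\Delta(s)}{1-s}.$$
Under a vote count, $\theta(s)$ is the probability that a video with $S=s$ is disputed, given that it is insufficient. It increases from 0 to 1. For three raters, $\theta(M(q))=3q/(1+2q)$.

## 4. Theory

### 4.1 The paradox characterizes vote counting

**Theorem 1 (only vote counts have the paradox).** *Let $Y$ extend majority without being a vote count, and let $\mathcal G$ be any group. There are two videos such that, in every population that gives both positive weight and contains no others, and at every level $\alpha\in(0,1)$:*

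1. *the most sensitive rule minimizes $\mathrm{FR}_{\mathcal G}$;*
2. *its group risk is strictly below $\alpha$;*
3. *for rules that threshold $S+\sigma Z$, with $Z$ independent standard Gaussian noise, sensitivity strictly rises and group risk strictly falls as $\sigma$ decreases.*

*Such pairs also exist when the panel is drawn without replacement from any sufficiently large finite pool.*

The proof (Appendix A) shows that the paradox forces $S$ and $G$ to be polynomials in one common polynomial, which must be linear because $M$ has no non-trivial decomposition.

The theorem assumes neither monotonicity nor symmetry between raters. It covers every checklist with $k\ge2$, and the rule that passes a video whose mean grade on a 0–2 scale exceeds 1. No redefinition of "disputed" can restore the exact paradox for these references.

### 4.2 How much survives for disputed videos

**Theorem 2 (exact constant).** *For a checklist and $s\in(0,1)$, let $x=M^{-1}((1-s)/k)$. Then*
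$$c_{\rm dis}(s)=\left(\frac{(1-kx)_+}{1-x}\right)^{h}\frac{\theta\bigl(1-(1-s)/k\bigr)}{\theta(s)}.$$
*In particular, $c_{\rm dis}(s)=0$ exactly when $s\le s_0:=1-kM(1/k)$. In that range an ideal recognizer of positive level can confirm no disputed video at all.*

Two kinds of video are extremal. In a *one-criterion video*, all dissenters object to the same criterion. In a *split video*, each dissenter objects to one criterion chosen uniformly at random.

For $m=k=3$, the constant is 0 up to $s_0=2/9$. It is about 0.36 at $s=1/2$ and 0.78 at $s=0.9$. With three criteria and 5, 7 or 9 raters, $s_0$ is about 0.37, 0.48 or 0.57. For every $k\ge3$, $s_0\to1$ as $m\to\infty$, so a large enough panel removes the guarantee at any fixed cut-off.

### 4.3 Small differences between references matter

Let $\varepsilon=\mathbb P(Y=1,\ V\le h)$ be the probability that the checklist and the vote count disagree. It can be estimated from the labels.

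**Theorem 3 (sharp power law).** *Let $\phi^\star$ be an ideal recognizer for a checklist, and let $a=\mathbb P(\phi^\star\text{ confirms},\,Y=0)$. Every rule $\phi$ of the same level satisfies*
$$\mathbb P(\phi\text{ confirms, disputed})-\mathbb P(\phi^\star\text{ confirms, disputed})\le \bigl(b(a+\varepsilon)\bigr)^{1/r}\varepsilon^{h/r}.$$
*For $k\ge3$, there are populations and rules with $\varepsilon/a\to0$ along which the ratio of the two sides tends to 1.*

For three raters the bound is $\sqrt{3\varepsilon(a+\varepsilon)}$. The paradox is therefore stable as $\varepsilon\to0$, but its loss can be of order $\sqrt{a\varepsilon}$, far larger than $\varepsilon$.

### 4.4 Narrow rejections keep the paradox

**Theorem 4 (narrow videos).** *Consider a checklist with $k\ge2$ criteria.*

1. *For every $s\in(0,1)$,*
$$c_{\rm nar}(s)\ge\max\left\{\frac{s}{2\sqrt m},\ \frac{s}{8\sqrt{\log(ek/(1-s))}}\right\}.$$
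*Moreover, $c_{\rm nar}(s)\asymp\min(m,\log k)^{-1/2}$, with implied constants depending only on $s$.*

2. *If $m=3$ and $s\ge1/2$, at least a share $\theta(s)$ of an ideal recognizer's false confirmations are narrow, and*
$$c_{\rm nar}(s)\ge\frac{\theta(s)}{\theta\bigl(1-(1-s)/k\bigr)}\ge\frac34 .$$
*The first inequality is an equality when also $s>s_0$.*

For a fixed checklist, the constant thus stays positive uniformly in the panel size. For $m=k=3$ it is about 0.84 at $s=1/2$ and 0.96 at $s=0.9$. The proof bounds the narrow probability from below by isoperimetry and from above by anti-concentration of $W$.

## 5. Results for the SAGES counts

XYX report 360 clear and 135 disputed training videos. The sufficient videos number 11, 90 and 104 with $V=1,2,3$. Under the vote-count reference, they show that every population reproducing the vote counts gives the ideal recognizer a disputed risk of at least 0.17 at $\alpha=0.1$. Their frame scorer confirmed 21 clear, 28 disputed and 102 sufficient videos; the first two counts follow from the reported rates.

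**Proposition 1 (the counts do not identify the paradox).** *Under the checklist reference, with three raters drawn without replacement from twenty, there is a population with these properties:*

1. *its expected counts in 700 videos are exactly $360,135,11,90,104$;*
2. *some rule has exactly the frame scorer's expected counts $21,28,102$;*
3. *at $\alpha=0.1$, the ideal recognizer has disputed risk below $0.085$ and clear risk above $0.105$.*

Table 1 gives the population. Passing from the rule in (2) to the ideal recognizer raises sensitivity from 0.50 to 0.81 and lowers disputed risk from 0.207 to 0.085.

**Table 1.** Six types of video. The pool column lists the experts who pass, fail only C1, and fail only C3. The next five columns classify all 1,140 panels. Multiplying by the weight gives expected numbers of videos.

| Type | Pool | Clear | Disputed | Sufficient, $V=1$ | $V=2$ | $V=3$ | Weight |
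|---|---|---|---|---|---|---|---|
| 1 | 0, 20, 0 | 1140 | 0 | 0 | 0 | 0 | $w_1$ |
| 2 | 5, 15, 0 | 455 | 525 | 0 | 150 | 10 | 943/4050 |
| 3 | 2, 9, 9 | 816 | 144 | 162 | 18 | 0 | 1/18 |
| 4 | 17, 3, 0 | 1 | 51 | 0 | 408 | 680 | 203/2754 |
| 5 | 17, 2, 1 | 1 | 17 | 34 | 408 | 680 | 1/17 |
| 6 | 20, 0, 0 | 0 | 0 | 0 | 0 | 1140 | $w_6$ |

## 6. Discussion

**What this shows, and what it does not.** The theorems of XYX concern vote counts and are not contradicted. Their measured excess on disputed videos and the validity of their certificate are also unaffected. What fails under the checklist reference is the inference that better recognition cannot remove the excess. Proposition 1 shows that the counts used there allow the opposite. It does not say that the real population resembles Table 1.

**Implications for certification.** For checklists, narrow videos are the group for which a structural argument persists at every cut-off and panel size. Their risk can be added to the certified family of XYX without changing the method. The group has at least as many calibration cases as the disputed one. Recognizing it requires per-criterion votes, so datasets should release them.

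**Limitations.** Theorems 2–4 assume independent raters and describe worst cases over populations. For larger panels we determine only the order of $c_{\rm nar}$. Proposition 1 uses the reported counts, and the full per-criterion marks might exclude its population.

## 7. Conclusion

Among extensions of majority voting, the accuracy–safety paradox holds exactly for vote counts. Under per-criterion majorities it weakens by an explicit factor and can reverse, even at the counts reported for SAGES. It persists, up to a factor of known order, for videos on which no criterion lost by more than one vote.

## Appendix A. Proofs

**Preliminaries.** We have $M'(x)=rb\,x^h(1-x)^h$ and $M(1-x)=1-M(x)$. Hence
$$\Delta'(M(q))=\frac{h(1-q)}{rq}-1. \tag{1}$$
So $\Delta$ is strictly concave with $\Delta(0)=\Delta(1)=0$, and $\theta$ is increasing. Also,
$$\mathbb P(\mathrm{Bin}(m,x)=r)=\Delta(1-M(x))=M(x)\,\theta(1-M(x)). \tag{2}$$

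A one-criterion video can have any value of $S$, and both its disputed and its narrow probability equal $\Delta(S)$. A split video that fails each criterion with probability $x\le1/k$ has $I=kM(x)$, disputed probability $kb(1-kx)^hx^r$, and narrow probability $k\Delta(1-M(x))$.

**Reduction to single videos.** Put $\rho=G/I$. We use two facts.

(a) *If $\rho\ge A$ on $\{s\le S<1\}$ and $\rho\le B$ on $\{S\le s\}$, where $0\le A\le B$ and $B>0$, then $c_{\mathcal G}(s)\ge A/B$.*

Let $\psi=\min(\phi,\phi^\star)$. Then $\phi^\star-\psi$ is supported on $\{S\ge s\}$ and $\phi-\psi$ on $\{S\le s\}$. Equal levels give $\mathbb E[(\phi^\star-\psi)I]=\mathbb E[(\phi-\psi)I]=:t$. Thus $\mathbb E[\phi^\star G]\ge\mathbb E[\psi G]+At$ and $\mathbb E[\phi G]\le\mathbb E[\psi G]+Bt$, which proves (a). In our applications $A\le B$ is automatic, because some video has $S=s$.

(b) *If $1>S(P)\ge s>S(P')$ and $\rho(P')>0$, then $c_{\mathcal G}(s)\le\rho(P)/\rho(P')$.*

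Mix the two videos so that $P$ carries a share $\alpha\le1/2$ of the insufficient mass. Compare $\phi^\star=\mathbf 1_P$ with $\phi=\frac{\alpha}{1-\alpha}\mathbf 1_{P'}$.

**Proof of Theorem 1.** Call two videos *reversed* if $0<S(P')<S(P)<1$ and $\rho(P)<\rho(P')$.

*A reversed pair suffices.* On two videos, the rules of level $\alpha$ form a segment. Along it, raising $\phi(P)$ strictly raises sensitivity and strictly lowers group risk. The constant rule, whose group risk is $\alpha$, lies in its interior. This proves (1) and (2).

For (3), the probits of $\phi(P)$ and $\phi(P')$ differ by $(S(P)-S(P'))/\sigma$, so $\phi(P)$ rises as $\sigma$ falls. Reversal is a strict inequality, so it persists for large finite pools whose response frequencies approximate $P$ and $P'$.

It remains to show that, if there is no reversed pair, then $Y$ is a vote count.

*A common polynomial.* In affine coordinates on the simplex, $S$ and $G$ are non-constant polynomials of degree at most $m$. If the gradients of $S$ and $\rho$ were independent at an interior point, some direction would raise $S$ and lower $\rho$, giving a reversed pair. Hence the gradients of $S$ and $G=\rho(1-S)$ are dependent everywhere.

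Two non-constant real polynomials whose Jacobian has rank one are polynomials in a common polynomial (Arzhantsev and Petravchuk, 2007, Lemmas 4 and 5). So $S=f(H)$ and $G=g(H)$. On the edge $P(\top)=t$, $P(\bot)=1-t$, we have $S=M(t)$, of degree $m$. Therefore $\deg f\cdot\deg H=m$, and the restriction $H_0$ of $H$ to this edge has the same degree $d$ as $H$.

*The polynomial $H$ is linear.* Suppose that $\deg f=1$. Then $d=m$, so $g$ is linear and $G$ is an affine function of $S$. Evaluating at the point masses on $\top$ and $\bot$ gives $G=0$ or $G=I$ identically. Both are impossible for a group.

So $f'$ has a complex root $\lambda$. Since
$$f'(H_0(t))\,H_0'(t)=rb\,t^h(1-t)^h,$$
every root of $H_0-\lambda$ is 0 or 1. They cannot both be roots, because $M(0)\ne M(1)$. Suppose that the only root is 0; the other case is symmetric. Then $H_0=\lambda+\gamma t^d$ with $\gamma\neq0$, so $H_0'(1)\ne0$ and $f'(H_0(1))=0$. It follows that $M'$ vanishes at every $d$-th root of unity. Thus $d=1$.

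*The coefficients are votes.* After an affine change of $H$,
$$S=M\Bigl(\sum_\sigma a_\sigma P(\sigma)\Bigr),\qquad a_\top=1,\quad a_\bot=0.$$
Let $\widetilde M$ be the multi-affine extension of majority on $\{0,1\}^m$. For a random panel $(\sigma_1,\dots,\sigma_m)$, independence gives $S=\mathbb E\,\widetilde M(a_{\sigma_1},\dots,a_{\sigma_m})$. Compare coefficients of homogeneous polynomials in $P$. For every panel, the average of $Y$ over its orderings equals $\widetilde M(a_{\sigma_1},\dots,a_{\sigma_m})$.

For the panel with $h$ copies of $\top$, $h$ of $\bot$ and one $\sigma$, this value is $a_\sigma$. Hence $a_\sigma\in[0,1]$. The panel with $m$ copies of $\sigma$ gives $M(a_\sigma)\in\{0,1\}$, so $a_\sigma\in\{0,1\}$. Every average is then 0 or 1, and $Y$ is the vote count with $T=\{\sigma:a_\sigma=1\}$. ∎

**Two inequalities for checklists.** For a video, let
$$q=P(F=\varnothing),\qquad z=\frac{1-q}{k},\qquad w=\mathbb P(F_1\cap\dots\cap F_r\ne\varnothing).$$
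Its disputed probability is $D=bq^hw$. Define the decreasing function
$$g(t)=\frac{M(t)}{t^r}=rb\int_0^1v^h(1-tv)^h\,dv .$$
We claim that
$$kM(z)\le I\le g(z)\,w. \tag{3}$$
Split videos give equality on both sides. For the proof, assume $z>0$, and put $x_c=P(c\in F)$ and $y_c=P(\min F=c)$. Then $y_c\le x_c$ and $\sum_cy_c=kz\le1$.

*Left inequality.* The events "at least $r$ raters have $\min F=c$" are disjoint, and each implies $Y=0$. Hence $I\ge\sum_cM(y_c)$. If $y_c>y_{c'}$, then $y_c+y_{c'}\le1$ gives $M'(y_c)\ge M'(y_{c'})$. Moving two coordinates towards each other therefore never raises the sum, so the sum is at least $kM(z)$.

*Right inequality.* Let $w_c$ be the probability that $c$ is the least element of $F_1\cap\dots\cap F_r$. Then $\sum_cw_c=w$ and $y_c^r\le w_c\le x_c^r$.

Suppose that $c$ is the least criterion with $N_c\ge r$. Then the first $r$ raters who fail $c$ share no smaller criterion. Given the set of raters who fail $c$, this last event has probability $w_c/x_c^r$. Summing over $c$ gives $I\le\sum_c g(x_c)w_c$. It therefore suffices to prove
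$$\sum_cw_c\bigl(g(z)-g(x_c)\bigr)\ge0. \tag{4}$$

Let $\Phi(t)=t^r(g(z)-g(t))$. Then $\Phi(z)=0$, $\lambda:=\Phi'(z)=-z^rg'(z)\ge0$, and
$$\Phi'(t)=rt^h\bigl[g(z)-b(1-t)^h\bigr].$$
The bracket increases and is non-negative at $z$. So $\Phi'\le\lambda$ to the left of $z$ and $\Phi'\ge\lambda$ to its right. Hence $\Phi(t)\ge\lambda(t-z)$ on $[0,1]$.

Each term of (4) is at least $\lambda(y_c-z)$:

- If $x_c\le z$, it is at least $\Phi(x_c)\ge\lambda(x_c-z)\ge\lambda(y_c-z)$.
- If $y_c\le z<x_c$, it is non-negative.
- If $z<y_c$, it is at least $\Phi(y_c)\ge\lambda(y_c-z)$.

These lower bounds sum to zero, which proves (4) and (3).

**Proof of Theorem 2.** *Largest disputed share.* Given $V$, the dissenters are independent draws from $P(\cdot\mid F\ne\varnothing)$. Adding a dissenter cannot make a panel sufficient. So $\mathbb P(Y=0\mid V=v)\ge\mathbb P(Y=0\mid V=h)$ for $v\le h$. Since $V\ge r$ implies $Y=1$, we also have $S\ge M(q)$. Therefore
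$$\frac DI\le\frac{\mathbb P(V=h)}{\mathbb P(V\le h)}=\theta(M(q))\le\theta(S). \tag{5}$$

*Smallest disputed share.* Define
$$L(t)=\frac{b(1-kt)_+^h}{g(t)}=\left(\frac{(1-kt)_+}{1-t}\right)^h\theta(1-M(t)).$$
Both factors are non-increasing. The right side of (3) gives $D/I\ge L(z)$. If $S\ge s$, the left side gives $z\le x$, so $D/I\ge L(x)$. Fact (a) now yields $c_{\rm dis}(s)\ge L(x)/\theta(s)$.

*Sharpness.* The split video with parameter $\min(x,1/k)$ has $S\ge s$ and $D/I=L(x)$. Apply (b) to it and to one-criterion videos with $S\uparrow s$. Finally, $L(x)=0$ exactly when $x\ge1/k$, that is, when $s\le s_0$. ∎

**Proof of Theorem 3.** Take $\psi$ as in (a). By (5) and the equality of levels,
$$\mathbb E[(\phi-\psi)D]\le\theta(s)\,\mathbb E[(\phi^\star-\psi)I]\le\mathbb E[(\phi^\star-\psi)\Delta(S)].$$
Since $D\le\Delta(S)$, the loss $\mathbb E[(\phi-\phi^\star)D]$ is at most $\mathbb E[\phi^\star(\Delta(S)-D)]$.

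Put $\omega=S-M(q)$. Then $\mathbb E\omega=\varepsilon$ and $D\ge\Delta(M(q))-\omega$. For $v=M(y)$, we have $v\le by^r$ by a union bound, and $1-v\ge(1-y)^r$. So (1) gives
$$\Delta'(v)+1\le\frac hr\left(\frac{b(1-v)}v\right)^{1/r}.$$
Integrate from $M(q)$ to $S$, using $1-v\le I+\omega$ and the monotonicity of $v^{-1/r}$:
$$\Delta(S)-D\le\bigl(b(I+\omega)\bigr)^{1/r}\,\frac hr\int_0^\omega v^{-1/r}\,dv=\bigl(b(I+\omega)\bigr)^{1/r}\omega^{h/r}.$$
Hölder's inequality proves the bound.

For sharpness, let $k\ge3$. Then $s_0>0$, because $m$ dissenters can be divided into sets of sizes $h,h,1$. By continuity, every $s\in(0,s_0]$ is the value of $S$ for some video with $q=0$. Pair it, as in (b), with one-criterion videos with $S\uparrow s$. Then $\varepsilon/a=s/(1-s)$, and the loss tends to $a\theta(s)$. The ratio of the two sides tends to $\Delta(s)/(b^{1/r}s^{h/r})$, which tends to 1 as $s\to0$. ∎

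**Proof of Theorem 4.** Write $N=\mathbb P(W=r)$ for the narrow probability of a video.

*Anti-concentration.* We show that
$$N/I\le\theta(1-I/k). \tag{6}$$
Let $c^*$ be the least criterion attaining $W$. Put $n_c=\mathbb P(c^*=c,\,W=r)$ and $I_c=\mathbb P(c^*=c,\,W\ge r)$. If $x_c\in\{0,1\}$, then $n_c=0$.

Otherwise, $\mathbb P(c^*=c\mid N_c=j)$ is non-decreasing in $j$. To see this, replace a rater who passes $c$ by a fresh draw from $P(\cdot\mid c\in F)$. The count $N_c$ rises by one and no other count rises by more, so the event $c^*=c$ persists.

With (2) and $I_c\le M(x_c)$, it follows that
$$n_c\le I_c\,\theta(1-M(x_c))\le I_c\,\theta(1-I_c)=\Delta(1-I_c).$$
Concavity gives $N\le k\Delta(1-I/k)$, which is (6).

*Isoperimetry.* Let $A\subseteq\Sigma^n$ have product measure $\mu$. Let $\partial A$ consist of the points of $A$ that can leave it by a change of one coordinate. We show by induction that $\partial A$ has measure at least $\mu(1-\mu)/(2\sqrt n)$. The case $n=1$ is immediate.

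For the step to $n+1$, put $\kappa=1/(2\sqrt n)$. Let $f(\sigma)$ be the measure of the slice of $A$ with last coordinate $\sigma$, and let $d=f-\min f$. The corresponding slice of $\partial A$ has measure at least $U=\max\{\kappa f(1-f),d\}$. Moreover,
$$f(1-f)+d^2\le(\kappa^{-1}+\kappa)U.$$
If $d\le\kappa$, this follows from $d^2\le\kappa U$. If $d>\kappa$, it follows from $d/\kappa\ge\max(1,2d)\ge\frac12+d^2$.

The left side has mean at least $\mu(1-\mu)$, and $\kappa^{-1}+\kappa\le2\sqrt{n+1}$. This completes the induction. Every point of $\partial\{Y=0\}$ is narrow, so
$$N/I\ge S/(2\sqrt m). \tag{7}$$

*Estimates of $\theta$.* By (1), $\theta(1-v)$ is the average over $t\in(0,v)$ of the decreasing function
$$\ell(t)=1-\frac{hy}{r(1-y)},\qquad y=M^{-1}(t).$$
We have $\ell\le1/r+2(1-2y)_+$ and $r\ge\sqrt m$. Hoeffding's inequality gives $(1-2y)_+\le\sqrt{2\log(1/t)/m}$. By Jensen's inequality,
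$$\theta(1-v)\le4\sqrt{\log(e/v)/m}. \tag{8}$$

For a lower bound, let $v=M(y)\le1/4$. Then $\theta(1-v)\ge\ell(v)\ge1-2y$. Cauchy–Schwarz, applied to the likelihood ratio of $m$ fair coins against $m$ coins of bias $y$, gives $1/4\le v\,(4y(1-y))^{-m}$. Hence
$$\theta(1-v)^2\ge1-(4v)^{1/m}. \tag{9}$$

*Part (1).* The stated lower bound follows from (a), (6), (7), (8) and $\theta\le1$.

For the upper bound, let each rater fail the criteria independently, each with probability $M^{-1}(v)$. Then $S=(1-v)^k$, and
$$N=\bigl(1-v+\Delta(1-v)\bigr)^k-(1-v)^k\ge kvS\,\theta(1-v)\ge IS\,\theta(1-v).$$
Apply (b) to the one-criterion video with $S=s$ and to these videos with $S\uparrow s$. This gives
$$c_{\rm nar}(s)\le\frac{\theta(s)}{s\,\theta(s^{1/k})}.$$
If $k\ge16\log^2(1/s)$, then $4(1-s^{1/k})\le k^{-1/2}$. So (9) gives $\theta(s^{1/k})^2\ge\frac14\min(1,(\log k)/m)$, and (8) gives the claimed order. For smaller $k$, use $c_{\rm nar}\le1$.

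*Part (2).* We use Theorem 1.1 of Huang et al. (2016) for triples. If an $n$-vertex graph has independent-triple density at least $S$, then its triangle density is at most
$$\max\{M(y),u^3\}+o(1),\qquad\text{where }y=1-S^{1/3},\quad M(u)=1-S.$$
Sample $n$ responses from $P$, join two when they share a failed criterion, and let $n\to\infty$. Independent triples are exactly the sufficient panels, and every panel with $W=3$ is a triangle. Thus $\mathbb P(W=3)\le\max\{M(y),u^3\}$.

Suppose that $1/2\le S<1$, so that $0<y<0.21$. Define $t$ by $t^3=M(y)=y^2(3-2y)$. Then
$$t(1-t)^2\le\frac4{27}\le\frac{(1-y)^4}{3-2y},$$
because the last expression is decreasing and exceeds 0.15 at $y=0.21$. Multiplying by $t^3$ and taking square roots gives $t^2(1-t)\le y(1-y)^2$. Hence
$$M(t)=t^3+3t^2(1-t)\le M(y)+3y(1-y)^2=1-S=M(u).$$
So $t\le u$, and the maximum above is $u^3$. Therefore $N\ge M(u)-u^3=\Delta(S)$, that is, $N/I\ge\theta(S)$.

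This proves the statement about shares. Together with (6), (a) and $\theta(1/2)=3/4$, it also proves both inequalities. If $s>s_0$, there are split videos with $S\uparrow s$, and they attain equality in (6). Applying (b) to the one-criterion video with $S=s$ and to these split videos proves sharpness. ∎

**Proof of Proposition 1.** The entries of Table 1 count three-element subsets of each pool. Types 2–5 contribute:

- disputed: $6601/54+8+203/54+1=135$;
- sufficient with $V=1$: $9+2=11$;
- $V=2$: $943/27+1+812/27+24=90$.

They also contribute about 151.41 clear videos and 92.45 videos with $V=3$. Choose $w_1,w_6>0$ to bring these two totals to 360 and 104. This proves (1).

For (2), confirm all of type 4, one fifth of type 5, and enough of type 2 to bring the disputed count to 28. This confirms about 20.92 clear and 100.72 sufficient videos. Suitable fractions of types 1 and 6 bring these counts to exactly 21 and 102.

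For (3), the six types have $1140\,S=0,160,180,1088,1122,1140$, so the ideal recognizer confirms them from last to first. Its budget is 49.5 insufficient videos. Types 4–6 use about 4.892 of it, of which 4.759 are disputed. The remaining 44.608 come from type 3, which holds 53.33 insufficient videos with disputed share $144/960=0.15$. The disputed total lies between 11.44 and 11.46. Hence the disputed risk is below $11.46/135<0.085$, and the clear risk exceeds $38.04/360>0.105$. ∎
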